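# Smooth Zero-Sum Games on High-Dimensional Cubes Force Regret $\tilde\Omega(T^{2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two players who repeatedly play an unknown concave-convex zero-sum game with gradient feedback. On simplices and Euclidean balls, smoothness of the payoff allows a social regret that is independent of the horizon $T$ and at most logarithmic in the dimension. We show that this fails on the cube $[-1,1]^d$ with smoothness measured in the $\ell_\infty$-norm. If $d\ge CT^5$, then for every learning dynamic, even a randomized one with shared feedback, there is a smooth game with expected regret $\Omega(T^{2/3}/\log^{7/3}T)$. The hard games are cocoercive, and the exponent is tight for this subclass: an uncoupled Frank–Wolfe dynamic on two time scales has regret $O(T^{2/3})$ in every cocoercive zero-sum game, in any norm and dimension. Consequently, finding an $\varepsilon$-equilibrium of a cocoercive zero-sum game on high-dimensional cubes takes $\tilde\Theta(\varepsilon^{-3})$ feasible gradient queries, against $\tilde\Theta(\varepsilon^{-1})$ for smooth convex minimization. The proof smooths a telescoping game at a width that adapts to the current strategies, without losing concavity or convexity.

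## 1 Introduction

This paper concerns learning in two-player zero-sum games whose payoff $f(x,y)$ is concave in $x$ and convex in $y$. In each of $T$ rounds, the players choose points in convex action sets and observe the gradients of the payoff. The sum of their regrets, divided by $T$, bounds the duality gap of their average strategies.

When the gradient of $f$ is Lipschitz, extragradient and optimistic methods keep this sum bounded (Nemirovski, 2004; Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). The bound is the range of a strongly convex regularizer, which is $O(1)$ on Euclidean balls and $O(\log d)$ on simplices. Tsuchiya (2026) recently proved that deterministic dynamics cannot avoid the logarithm, already in matrix games.

The situation on the cube has been unclear. Every regularizer that is strongly convex in the $\ell_\infty$-norm has range $\Omega(d)$ (Sidford and Tian, 2018), so the standard analysis says nothing when $T\le d$. In two important cases this obstacle can be bypassed. Smooth convex minimization has the dimension-free rate $O(1/T)$ (Frank and Wolfe, 1956), and bilinear games between a cube and a simplex have the rate $\tilde O(1/T)$ (Sherman, 2017). For smooth zero-sum games on the cube, the best lower bound we know of is $\tilde\Omega(1/T)$, inherited from minimization (Guzmán and Nemirovski, 2015). It is consistent with constant regret. We therefore ask:

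*Is fast learning in smooth zero-sum games possible on the cube?*

**Contributions of this paper.** The answer is no. For $d\ge CT^5$, every learning dynamic has expected regret $\tilde\Omega(T^{2/3})$ in some smooth game on the cube (Theorem 1). Thus even a dimension-free $O(\sqrt T)$ bound is impossible. The result covers randomized dynamics in which the players share all their observations. After rescaling, it gives polynomial regret in high-dimensional $\ell_r$-geometry for every $r>3$ (Corollary 2).

The hard games are cocoercive. For cocoercive games we prove the upper bound $O(T^{2/3})$, with an absolute constant, on arbitrary convex sets in arbitrary norms (Theorem 2). This determines the minimax regret (Corollary 1) and the query complexity $\tilde\Theta(\varepsilon^{-3})$ (Corollary 3) of this class on high-dimensional cubes, up to logarithms. We do not prove a matching upper bound for smooth games that are not cocoercive.

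The main technical step is to construct a game with a constant duality gap and smoothness $\tilde O(L)$ that reveals $\tilde\Omega(L^3)$ coordinates one at a time. A convex function can do this for only $O(L)$ coordinates, because of the Frank–Wolfe rate. We start from a nonsmooth game built around a telescoping sum. We then let auxiliary variables, called gates, read one player's strategy and set the smoothing width of the other player's coordinates. The gates have weight only $1/L$, which allows them to distinguish $L^2$ positions. The same small weight allows us to restart them about $L$ times.

**Related work.** Telescoping bilinear payoffs underlie the lower bounds of Kornowski and Shamir (2024) and Tsuchiya (2026), and the latter construction was our starting point. It runs for a number of rounds logarithmic in the dimension, whereas our nonlinear construction runs for polynomially many. For matrix games, see also the algorithms of Karmarkar et al. (2026) and the randomized lower bounds of Wu and Fang (2026). Ouyang and Xu (2021) and Loginov et al. (2026) prove lower bounds for bilinear coupling under Euclidean smoothness.

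We borrow several other ideas. Ordering coordinates by increasing offsets and then smoothing is the method of Guzmán and Nemirovski (2015). A regularizer whose weights are linear in the opposing variables appears in Sherman (2017). Hiding a chain of coordinates by a random embedding follows Woodworth and Srebro (2016) and Carmon et al. (2020). The gates and their restarts are the new ingredients.

Lin et al. (2020) study learning in cocoercive games in the Euclidean norm. Gidel et al. (2017) and Chen et al. (2020) analyze Frank–Wolfe methods for saddle points under strong convexity assumptions. Our upper bound applies the standard Frank–Wolfe recursion (Jaggi, 2013) at two levels and needs no strong convexity.

## 2 Problem Setting and Preliminaries

Let $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. We denote the probability simplex by $\Delta_n$, the all-one vector by $\mathbf 1$, and the standard basis by $e_1,\dots,e_n$. For $p\in\mathbb R^n$, put $p_{\le i}=\sum_{j\le i}p_j$, and define $p_{\ge i}$ and $p_{>i}$ in the same way. All implicit constants are absolute.

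**Setup.** The action sets $X$ and $Y$ are compact convex sets of diameter at most $2$ in finite-dimensional normed spaces. The product space has the norm $\|(x,y)\|=\max\{\|x\|,\|y\|\}$, with dual norm $\|\cdot\|_*$. A game *on the cube* has $X=Y=[-1,1]^d$ and the $\ell_\infty$-norm, so its dual norm is $\ell_1$.

The payoff $f$ is continuously differentiable, concave in $x$, and convex in $y$. The $x$-player maximizes it. Write $F=(-\nabla_xf,\nabla_yf)$. We call the game *smooth* if, for all $z,\bar z\in X\times Y$,
$$\|F(z)\|_*\le1,\qquad \|F(z)-F(\bar z)\|_*\le\|z-\bar z\|.$$
We call it *cocoercive* if
$$\|F(z)\|_*\le1,\qquad \|F(z)-F(\bar z)\|_*^2\le\langle F(z)-F(\bar z),z-\bar z\rangle. \tag{1}$$
Every cocoercive game is smooth. The second inequality in (1) is the familiar property of the gradient of a convex function that is $1$-smooth on the whole space.

**Regret and equilibria.** If the players choose $(x_t,y_t)$ in round $t$, their regrets are
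$$\mathsf{Reg}^x_T=\max_{x\in X}\sum_{t=1}^T\bigl(f(x,y_t)-f(x_t,y_t)\bigr),\qquad \mathsf{Reg}^y_T=\max_{y\in Y}\sum_{t=1}^T\bigl(f(x_t,y_t)-f(x_t,y)\bigr).$$
The duality gap is $\mathsf{Gap}(x,y)=\max_{x'}f(x',y)-\min_{y'}f(x,y')$, and an *$\varepsilon$-equilibrium* is a pair with gap at most $\varepsilon$. The average strategies $(\bar x_T,\bar y_T)$ satisfy
$$0\le T\,\mathsf{Gap}(\bar x_T,\bar y_T)\le\mathsf{Reg}^x_T+\mathsf{Reg}^y_T\le\sum_{t=1}^T\mathsf{Gap}(x_t,y_t). \tag{2}$$
The last sum also bounds each individual regret.

**Learning dynamics.** After round $t$, the players observe $f(x_t,y_t)$ and $F(x_t,y_t)$. A *learning dynamic* chooses $(x_t,y_t)\in X\times Y$ from the action sets, the horizon, all earlier observations, and a random seed. It is *uncoupled* if each player uses only its own past strategies and partial gradients.

## 3 Main Results

Our first result keeps every round of play far from equilibrium, with the same pair of deviations in all rounds.

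**Theorem 1.** *There are constants $c,C>0$ such that the following holds for $T\ge2$ and $d\ge CT^5$. For every learning dynamic, there exist a fixed cocoercive game on the cube and a pair $(x^*,y^*)\in X\times Y$ such that, with probability at least $1/2$,*
$$f(x^*,y_t)-f(x_t,y^*)\ge\frac{c}{T^{1/3}\log^{7/3}T}\qquad\text{for all }t\in[T].$$
*In particular, $\mathbb E\max\{\mathsf{Reg}^x_T,\mathsf{Reg}^y_T\}\ge\frac c4\,T^{2/3}/\log^{7/3}T$.*

Sections 4 and 5 contain the proof. The next theorem, proved in Section 6, shows that no cocoercive game is substantially harder.

**Theorem 2.** *There is a deterministic uncoupled dynamic, which uses neither the horizon nor the norm, such that in every cocoercive game and for every $T$,*
$$\sum_{t=1}^T\mathsf{Gap}(x_t,y_t)=O(T^{2/3}).$$

Together, the two theorems give the minimax regret.

**Corollary 1.** *For $T\ge2$ and $d\ge CT^5$, the minimax value of $\mathbb E\max\{\mathsf{Reg}^x_T,\mathsf{Reg}^y_T\}$ over cocoercive games on the cube is $\tilde\Theta(T^{2/3})$.*

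The obstruction also appears at finite exponents.

**Corollary 2.** *Let $r>3$, $T\ge2$, and $d\ge CT^5$. Equip $X=Y=d^{-1/r}[-1,1]^d$ with the $\ell_r$-norm. Every learning dynamic has expected maximum individual regret $\Omega(T^{2/3-2/r}/\log^{7/3}T)$ in some cocoercive game on these sets.*

## 4 Construction of the Payoff Function

**Required properties.** We first construct one explicit game $\Phi$, whose coordinates will be hidden in Section 5.4. Let $u^{[k]}$ be the vector obtained from $u$ by setting all coordinates after the $k$-th to zero.

**Proposition 1.** *There are constants $c_0,C_0>0$ such that the following holds for every sufficiently large integer $L$. Put*
$$n=L^2\lfloor c_0L/\log L\rfloor,\qquad\gamma=L^{-5}/4,\qquad\Lambda=C_0L\log^2L.$$
*There is a continuously differentiable concave-convex function $\Phi$ on $(-2,2)^n\times(-2,2)^n$ with three properties.*

*(a) If $k\in[n]$ and $|u_i|,|v_i|\le\gamma$ for all $i\ge k$, then $\Phi(u,v)=\Phi(u^{[k]},v^{[k]})$.*

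*(b) The function $\Phi/\Lambda$ satisfies (1) in the $\ell_\infty$-norm.*

*(c) For all $u$ and $v$, we have $\Phi(\mathbf 1,v)-\Phi(u,\mathbf 1)\ge3/4-u_n-v_n$.*

Property (a) limits the players to one new coordinate per round. Property (c) forces them to reach the last coordinate.

**The nonsmooth game.** We introduce auxiliary variables $p,q\in\mathbb R^n_+$ and $b'\in\mathbb R$, and abbreviate $b=1-\|p\|_1$. Let
$$\mathcal L_0=\langle p,u\rangle-\langle q,v\rangle+\sum_{i=1}^nq_i(1-p_{\le i})+\tfrac14\bigl(b^2+2bb'-b'^2\bigr).$$
Minimizing over $p$ and maximizing over $(q,b')$ gives a nonsmooth game in $(u,v)$, in which $(p,-q)$ plays the role of the gradient. The optimality conditions include $b+q_{\ge i}\le u_i$ and $b+p_{>i}\le v_i$. Thus a low coordinate of one player cuts off the later gradient coordinates of the other. In terms of the tail sums $a_i=b+q_{\ge i}$ and $b_i=b+p_{>i}$, the coupling is the telescoping sum $\sum_ia_i(b_{i-1}-b_i)$, up to sign and boundary terms.

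Smoothing every coordinate at width $1/L$ would require offsets of order $1/L$ between consecutive coordinates to preserve (a). This would limit $n$ to $O(L)$. We will see that a width proportional to $p_{\ge i}/L$ is enough for smoothness. The gates supply such a width.

**Parameters.** Set
$$\rho=1/L,\qquad W=L^2,\qquad K=n/W,\qquad\delta=L^{-3},\qquad\nu=L^{-7}.$$
Note that $\gamma=\delta/(4W)$. Let $\mathcal B$ be the set of powers of two in $[\delta,1]$, and let $J=|\mathcal B|=O(\log L)$. We use four scalar functions.

- The function $\theta$ is fixed, infinitely differentiable, and nonincreasing. It equals $5$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
- The function $\psi$ is fixed and infinitely differentiable. It vanishes on $(-\infty,1]$, satisfies $0\le\psi'\le1$, and has $\psi'=1$ on $[2,\infty)$. Hence $\psi(s)\ge s-2$.
- The function $\omega$ is $\omega(s)=\frac12(s-\delta)_+^2$.
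- The shifted entropy $\eta$ on $[0,\infty)$ is defined by $\eta(0)=0$ and $\eta'(s)=\lambda^{-1}\log\frac{s+\nu}{10}$, where $\lambda=\log(10/\nu)$.

The last definition gives
$$\eta'(0)=-1,\qquad\eta''(s)=\frac1{\lambda(s+\nu)},\qquad-1\le\eta'(s)\le0\quad\text{for }s\in[0,9]. \tag{3}$$
Finally, put $\mu=4\rho J\|\theta''\|_\infty$. Then $\mu K=O(c_0)$ and $n\delta\le c_0$. Throughout, $c_0$ is a sufficiently small constant and $L$ is sufficiently large.

**Construction.** The *checkpoints* are the indices in $I=\{W,2W,\dots,(K-1)W\}$. For $j\in[n]$, let $j^-$ be the largest multiple of $W$ that is strictly smaller than $j$. For each scale $\beta\in\mathcal B$, define the costs
$$c^\beta_j(v,b)=v_j+\beta\,\frac{j-j^-}W+\beta\,\theta\Bigl(\frac{v_{j^-}}\beta\Bigr)+\beta\,\psi\Bigl(\frac{j\delta-b}\beta\Bigr),\qquad c^\beta_{n+1}=4\beta. \tag{4}$$
The $\theta$-term is omitted when $j^-=0$.

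A *gate* is a family $\pi=(\pi^\beta)_{\beta\in\mathcal B}$ of distributions in $\Delta_{n+1}$. Mass on $j$ turns off the smoothing at scale $\beta$ after coordinate $j$. The resulting widths are
$$\sigma_i(\pi)=\rho\delta+\rho\sum_{\beta\in\mathcal B}\beta\sum_{j=i}^{n+1}\pi^\beta_j\ \le3\rho.$$
Define
$$\Gamma(p,\pi,v,b)=\sum_{i=1}^n\sigma_i(\pi)\eta(p_i)-2\rho\sum_{\beta\in\mathcal B}\beta\sum_{j=1}^{n+1}\Bigl(\pi_j^\beta c_j^\beta(v,b)+\frac\beta{4W}\eta(\pi_j^\beta)\Bigr)+\mu\sum_{i\in I}\omega(v_i).$$
Using two gates $\pi$ and $\pi'$, we set
$$\mathcal L=\mathcal L_0+\sum_{i=1}^ni\delta\,(p_i-q_i)+\Gamma(p,\pi,v,b)-\Gamma(q,\pi',u,b'),\qquad\Phi(u,v)=\min_{p,\pi'}\ \max_{q,\pi,b'}\ \mathcal L. \tag{5}$$

| Term | Purpose |
|---|---|
| $\sigma_i(\pi)\eta(p_i)$ | Smooths coordinate $i$ at the width set by the gate |
| $\beta(j-j^-)/W$ | Orders the positions between two checkpoints |
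| $\theta$-term | Keeps the gate from moving past an undiscovered checkpoint |
| $\mu\,\omega(v_i)$ | Restores the convexity lost through the $\theta$-term |
| $\psi$-term | Keeps the smoothing on when $b$ is low |

Group the variables as $U=(u,q,\pi,b')$ and $V=(v,p,\pi')$. For $k\in[n]$, the *$k$-restricted problem* is (5) with $p_i,q_i,\pi_i^\beta,\pi_i'^\beta$ fixed to zero for $k<i\le n$. We call the remaining gate indices $[k]\cup\{n+1\}$ *admissible*. The case $k=n$ is (5) itself.

**Lemma 1.** *The function $\mathcal L$ is concave in $U$ and convex in $V$, and each restricted problem has a unique saddle point. The function $\Phi$ is concave-convex. At the saddle point of (5), $\nabla_u\mathcal L$ is a supergradient of $\Phi(\cdot,v)$ and $\nabla_v\mathcal L$ is a subgradient of $\Phi(u,\cdot)$.*

*Proof.* Fix $U$. Up to affine terms, $\mathcal L(U,\cdot)$ equals
$$\sum_i\sigma_i(\pi)\eta(p_i)+\frac\rho{2W}\sum_{\beta,j}\beta^2\eta(\pi_j'^\beta)+\frac\mu2\sum_{i\in I}\omega(v_i) \tag{6}$$
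plus a function of $b$ and, for each $i\in I$, a function of $v_i$.

The function of $b$ has second derivative at least $\frac12-2\rho J\|\psi''\|_\infty\ge\frac14$. The function of $v_i$ is
$$\frac\mu2\omega(v_i)-2\rho\sum_\beta\beta^2\,\theta(v_i/\beta)\sum_{j\in[n]:\,j^-=i}\pi^\beta_j.$$
It is continuously differentiable and constant for $v_i\le\delta$. For $v_i>\delta$ its second derivative is nonnegative by the choice of $\mu$. Hence $\mathcal L(U,\cdot)$ is (6) plus a convex function. The same argument applies to $-\mathcal L(\cdot,V)$, with $(q,\pi',\pi,u,b')$ in place of $(p,\pi,\pi',v,b)$.

Both functions are strictly convex and coercive in their auxiliary variables, because $\sigma_i>0$ and $\eta$ grows superlinearly. The minimax theorem therefore gives a unique saddle point.

Partial maximization of a jointly concave function preserves concavity, as does a pointwise minimum. Thus $\Phi$ is concave in $u$. If $V$ is fixed at the saddle point, joint concavity and the optimality of $(q,\pi,b')$ give $\Phi(\bar u,v)\le\Phi(u,v)+\langle\nabla_u\mathcal L,\bar u-u\rangle$. The claims for $v$ are symmetric. ∎

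**Optimality conditions.** Consider the saddle point of the $k$-restricted problem. Put
$$h=2\rho\sum_\beta\beta\sum_{j\le k}\pi_j^\beta\,\psi'\Bigl(\frac{j\delta-b}\beta\Bigr)\in[0,4\rho],$$
and define $h'$ in the same way from $(\pi',b')$. Let $a=(b+b')/2+h$. Stationarity in $b'$ gives
$$b=b'+2h',\qquad a=b'+h+h'. \tag{7}$$
For $i\le k$, the conditions for $p_i$ and $q_i$ are
$$u_i+i\delta+\sigma_i(\pi)\eta'(p_i)\ge a+q_{\ge i},\quad\text{with equality if }p_i>0, \tag{8}$$
$$v_i+i\delta+\sigma_i(\pi')\eta'(q_i)\ge b+p_{>i},\quad\text{with equality if }q_i>0. \tag{9}$$
The distribution $\pi^\beta$ is supported on the admissible indices that minimize
$$\hat c_j^\beta=c_j^\beta(v,b)+\frac12\sum_{i>j}\eta(p_i)+\frac\beta{4W}\eta'(\pi_j^\beta). \tag{10}$$
The condition for $\pi'^\beta$ is the same, with $(u,b',q)$ in place of $(v,b,p)$.

**Lemma 2.** *At this saddle point, $\|p\|_1,\|q\|_1\le6$ and $-3\le b'\le b\le1$. For $i\le k$,*
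$$b+p_{>i}\le v_i+i\delta,\qquad a+q_{\ge i}\le u_i+i\delta. \tag{11}$$
*Moreover, for both gates, with $q$ in place of $p$ in the case of $\pi'$,*
$$c_j^\beta-\tfrac12p_{>j}-\frac\beta{4W}\le\hat c_j^\beta\le c_j^\beta. \tag{12}$$

*Proof.* If $p=0$, then $b=1$. Otherwise, let $i$ be the last index with $p_i>0$. If $q_j>0$ for some $j\ge i$, equality in (9) at $j$ gives $b\ge-2-3\rho$. If there is no such $j$, equality in (8) at $i$ gives $a\ge-2-3\rho$, and then $b\ge-2-7\rho$ by (7).

In all cases, (7) yields $a,b,b'\ge-3$. Hence $\|p\|_1\le4$, and (8) at $i=1$ gives $\|q\|_1\le2+\delta+3\le6$. All arguments of $\eta$ now lie in $[0,9]$, so (11) and (12) follow from (3). ∎

## 5 Proof of Theorem 1

We prove the three parts of Proposition 1 in order and then embed $\Phi$ in the cube.

### 5.1 One new coordinate per round

*Proof of Proposition 1(a).* Suppose that $|u_i|,|v_i|\le\gamma$ for all $i\ge k$. Since $\omega$ vanishes on $[-\gamma,\gamma]$, the points $(u,v)$ and $(u^{[k]},v^{[k]})$ have the same $k$-restricted problem. Both points satisfy the hypothesis. It therefore suffices to show that the saddle point of this problem satisfies the optimality conditions for the omitted variables.

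*Omitted gate variables.* Let $k<j\le n$. Then $\hat c_j^\beta=c_j^\beta-\beta/(4W)$. If $j^-=k^-$, the $\theta$-terms at $j$ and $k$ agree, and the monotonicity of $\psi$ gives
$$c_j^\beta-c_k^\beta\ge\frac\beta W-2\gamma\ge\frac\beta{2W}.$$
Otherwise $j^-\ge k$. In this case $v_{j^-}\le\gamma\le\beta$, and
$$c_j^\beta\ge5\beta-\gamma\ge c_{n+1}^\beta+\beta/2.$$
By (12), $\hat c_j^\beta$ is at least $\hat c_k^\beta$ in the first case and at least $\hat c_{n+1}^\beta$ in the second. This is the required condition for $\pi$. The argument for $\pi'$ is identical.

*Omitted coordinates of $p$ and $q$.* Let $\kappa=(k\delta-b')_+$, and recall that $b'\le b$. If $\beta\ge\kappa$ and $j\le k$, the $\psi$-terms of both gates vanish together with their derivatives. The scales below $\kappa$ sum to at most $2\kappa$, so
$$h,h'\le4\rho\kappa. \tag{13}$$

Fix a scale $\beta\ge\kappa$. Let $j$ be the first checkpoint before $k$ with $v_j\le2\beta$, and let $j=k$ if there is none. Then either $j^-=0$ or $v_{j^-}>2\beta$, so the $\theta$-term at $j$ vanishes. It follows that
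$$\hat c_j^\beta\le c_j^\beta\le3\beta<4\beta-\frac\beta{4W}\le\hat c_{n+1}^\beta.$$
Thus $\pi_{n+1}^\beta=0$, and in the same way $\pi_{n+1}'^\beta=0$. For every $i>k$, we obtain
$$\sigma_i(\pi),\ \sigma_i(\pi')\le\rho\delta+2\rho\kappa. \tag{14}$$

We next claim that
$$\max\{a,b\}\le k\delta+\gamma-2\rho\kappa. \tag{15}$$
If $\kappa=0$, this follows from (11) at $i=k$. If $\kappa>0$, then (7) and (13) give $\max\{a,b\}\le k\delta-(1-8\rho)\kappa$, which implies (15) because $\rho\le1/10$.

For $i>k$, the right-hand sides of (8) and (9) are $a$ and $b$. By (14), their left-hand sides are at least
$$k\delta+(1-\rho)\delta-\gamma-2\rho\kappa.$$
Since $(1-\rho)\delta\ge2\gamma$, both conditions follow from (15). ∎

### 5.2 Cocoercivity

The previous argument shows that the gates remove the smoothing early enough. The next lemma shows that they do not remove it too early.

**Lemma 3.** *For every $(u,v)$, the saddle point of (5) satisfies*
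$$\sum_{i=1}^n\frac{p_i+\nu}{\sigma_i(\pi)}+\sum_{i=1}^n\frac{q_i+\nu}{\sigma_i(\pi')}=O(L\log L).$$

*Proof.* Suppose that $\pi_j^\beta>0$ for some $j\le n$. Then $\hat c_j^\beta\le\hat c_{n+1}^\beta$, and (12) gives $c_j^\beta\le5\beta+p_{>j}/2$. On the other hand, $\psi(s)\ge s-2$ and (11) give
$$c_j^\beta\ge v_j+j\delta-b-2\beta\ge p_{>j}-2\beta.$$
Hence $p_{>j}\le14\beta$.

Consequently, whenever $p_{\ge i}>14\beta$, the distribution $\pi^\beta$ has no mass before $i$, and $\sigma_i(\pi)\ge\rho\beta$. If $p_{\ge i}>28\delta$, we can apply this with a scale in $[p_{\ge i}/28,\ p_{\ge i}/14)$. Since also $\sigma_i(\pi)\ge\rho\delta$, we have in all cases
$$\sigma_i(\pi)\ge\frac\rho{29}(p_{\ge i}+\delta).$$
Therefore
$$\sum_i\frac{p_i+\nu}{\sigma_i(\pi)}\le\frac{29}\rho\sum_i\log\frac{p_{\ge i}+\delta}{p_{>i}+\delta}+\frac{n\nu}{\rho\delta}\le29L\log\frac7\delta+1.$$
The same proof works for $q$, because $a\ge b'$ and (11) give $q_{>j}\le u_j+j\delta-b'$. ∎

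*Proof of Proposition 1(b).* For $z=(u,v)$, let $F_\Phi(z)=(-\nabla_u\mathcal L,\nabla_v\mathcal L)$, evaluated at the saddle point. Take a second point $\bar z$, mark its auxiliary variables with bars, and put
$$D=\langle F_\Phi(z)-F_\Phi(\bar z),z-\bar z\rangle.$$
Let $\mathcal F=(-\nabla_U\mathcal L,\nabla_V\mathcal L)$. Adding the first-order optimality inequalities of the auxiliary variables at the two points gives
$$D\ge\bigl\langle\mathcal F(U,V)-\mathcal F(\bar U,\bar V),\,(U,V)-(\bar U,\bar V)\bigr\rangle.$$
Write $B_g(\bar w,w)=g(\bar w)-g(w)-\langle\nabla g(w),\bar w-w\rangle$. The right-hand side equals
$$B_{\mathcal L(U,\cdot)}(\bar V,V)+B_{\mathcal L(\bar U,\cdot)}(V,\bar V)+B_{-\mathcal L(\cdot,V)}(\bar U,U)+B_{-\mathcal L(\cdot,\bar V)}(U,\bar U),$$
as all function values cancel.

We bound these divergences from below using (3), (6), and the counterpart of (6) for $-\mathcal L(\cdot,V)$. With $\xi_i=\omega'(v_i)-\omega'(\bar v_i)$, each of the following quantities is at most $D$:
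$$\sum_i\frac{(\sigma_i(\pi')+\sigma_i(\bar\pi'))(q_i-\bar q_i)^2}{2\lambda(\max\{q_i,\bar q_i\}+\nu)},\qquad\frac\rho{2W\lambda}\sum_{\beta,j}\frac{\beta^2(\pi_j^\beta-\bar\pi_j^\beta)^2}{\max\{\pi_j^\beta,\bar\pi_j^\beta\}+\nu},\qquad\frac\mu2\sum_{i\in I}\xi_i^2.$$
Apply the Cauchy–Schwarz inequality to each. For the first, Lemma 3 gives
$$\|q-\bar q\|_1^2\le2\lambda D\sum_i\Bigl(\frac{q_i+\nu}{\sigma_i(\pi')}+\frac{\bar q_i+\nu}{\sigma_i(\bar\pi')}\Bigr)=O(L\log^2L)\,D. \tag{16}$$
In the second, the denominators sum to at most $3$ for each $\beta$. Since $\rho W=L$, the second and third give
$$\Bigl(\rho\sum_\beta\beta\|\pi^\beta-\bar\pi^\beta\|_1\Bigr)^2\le6J\lambda L\,D,\qquad(\mu\|\xi\|_1)^2\le2\mu K\,D. \tag{17}$$

The gradient in $v$ is
$$\nabla_v\mathcal L=-q-2\rho\sum_\beta\beta\sum_{j\le n}\pi_j^\beta\bigl(e_j+\theta'(v_{j^-}/\beta)\,e_{j^-}\bigr)+\mu\sum_{i\in I}\omega'(v_i)e_i,$$
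where the $\theta'$-term is absent when $j^-=0$. Because $\beta\ge\delta$ and $\theta'$ vanishes on $(-\infty,1]$, we have $|\theta'(v_i/\beta)-\theta'(\bar v_i/\beta)|\le\|\theta''\|_\infty|\xi_i|/\beta$. The $\ell_1$-distance between the two values of $\nabla_v\mathcal L$ is therefore at most
$$\|q-\bar q\|_1+O(\rho)\sum_\beta\beta\|\pi^\beta-\bar\pi^\beta\|_1+\tfrac32\mu\|\xi\|_1.$$
The symmetric estimates hold for $\nabla_u\mathcal L$. By (16) and (17),
$$\|F_\Phi(z)-F_\Phi(\bar z)\|_1^2\le O(L\log^2L)\,D.$$

In particular, $F_\Phi$ is continuous. By Lemma 1, $\Phi$ is then continuously differentiable with $F_\Phi=(-\nabla_u\Phi,\nabla_v\Phi)$. The gradient formula, Lemma 2, and $\mu K=O(1)$ also give $\|F_\Phi\|_1=O(1)$. A sufficiently large $C_0$ now yields (1). ∎

### 5.3 The duality gap

*Proof of Proposition 1(c).* Whenever $\|p\|_1,\|q\|_1\le6$ and $|b'|\le3$, all costs in (4) are $O(1)$. In that range,
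$$|\mathcal L-\mathcal L_0|=O(n\delta+\rho+\mu K)\le1/8$$
for small $c_0$ and large $L$.

At the saddle point for $(u,\mathbf 1)$, replace $p$ by $e_n$. This cannot decrease $\mathcal L$, and it gives $\mathcal L_0=u_n-q_n-b'^2/4\le u_n$. Hence $\Phi(u,\mathbf 1)\le u_n+1/8$.

At the saddle point for $(\mathbf 1,v)$, replace $(q,b')$ by $(e_n,0)$. This cannot increase $\mathcal L$, and it gives $\mathcal L_0=1-v_n+b^2/4\ge1-v_n$. Hence $\Phi(\mathbf 1,v)\ge7/8-v_n$. ∎

### 5.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Take the smallest $L$ allowed by Proposition 1 for which $n\ge T$. Then
$$n=O(T),\qquad L=O\bigl((T\log T)^{1/3}\bigr),\qquad\Lambda=O\bigl(T^{1/3}\log^{7/3}T\bigr).$$
Choose disjoint sets $S_1,\dots,S_n\subseteq[d]$ of size $M=\lfloor d/n\rfloor$. We have $n\gamma^{-2}\log(8nT)=O((T\log T)^{13/3})$. For large $C$, the assumption $d\ge CT^5$ therefore ensures that
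$$M\ge2\gamma^{-2}\log(8nT). \tag{18}$$

For a sign vector $s\in\{-1,1\}^d$, define $(A_sx)_i=M^{-1}\sum_{j\in S_i}s(j)x(j)$. Draw $s$ and $s'$ independently and uniformly, and let
$$f(x,y)=\Phi(A_sx,A_{s'}y)/\Lambda.$$
The map $A_s$ is a contraction in $\ell_\infty$, and its transpose is a contraction in $\ell_1$. By Proposition 1(b), $f$ is cocoercive.

Consider a simulated run of the dynamic in which the feedback of round $t$ is computed from
$$f_t(x,y)=\Phi\bigl((A_sx)^{[t]},(A_{s'}y)^{[t]}\bigr)/\Lambda.$$
In this run, $(x_t,y_t)$ depends only on the seed and on the signs in $S_1,\dots,S_{t-1}$. By Hoeffding's inequality and (18), with probability at least $1-4nTe^{-M\gamma^2/2}\ge1/2$,
$$|(A_sx_t)_i|<\gamma\quad\text{and}\quad|(A_{s'}y_t)_i|<\gamma\qquad\text{for all }t\le T\text{ and }t\le i\le n. \tag{19}$$
On this event, Proposition 1(a) shows that $f=f_t$ near $(x_t,y_t)$. By induction on $t$, the simulated run coincides with the run on $f$.

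Fix signs for which (19) has probability at least $1/2$ over the seed, and take $(x^*,y^*)=(s,s')$. Since $A_ss=A_{s'}s'=\mathbf 1$, Proposition 1(c) gives, on the event (19),
$$f(x^*,y_t)-f(x_t,y^*)\ge\frac{3/4-2\gamma}\Lambda\ge\frac1{2\Lambda}\qquad\text{for all }t\le T.$$
This is the first claim. Summing over $t$ bounds the social regret from below on this event. The social regret is always nonnegative by (2), and the larger individual regret is at least half of it. The claim in expectation follows. ∎

*Proof of Corollary 2.* Use the maps $d^{1/r}A_s$ and $d^{1/r}A_{s'}$ in the preceding proof. By Hölder's inequality, their norms from $\ell_r$ to $\ell_\infty$ are at most $(d/M)^{1/r}\le(2n)^{1/r}$. Dividing the payoff by a further factor $(2n)^{2/r}=O(T^{2/r})$ restores (1). The rest of the proof applies with $(x^*,y^*)=d^{-1/r}(s,s')$. ∎

## 6 Proof of Theorem 2

Cocoercivity makes the best-response value $\phi(x)=\min_{y\in Y}f(x,y)$ smooth. The $x$-player runs the Frank–Wolfe method on $\phi$. Its $k$-th step needs the gradient to accuracy $1/k$, which the $y$-player provides by taking $k^2$ Frank–Wolfe steps of its own.

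**Algorithm 1.** Let $\alpha_i=2/(i+1)$, and choose any $x^1\in X$. In phase $k=1,2,\dots$, start from any $y^1\in Y$ and proceed as follows.

1. For $i=1,\dots,k^2$, the players play $(x^k,y^i)$. The $y$-player picks $w\in\arg\min_{y\in Y}\langle\nabla_yf(x^k,y^i),y\rangle$ and sets $y^{i+1}=y^i+\alpha_i(w-y^i)$.
2. The $x$-player computes the average $\bar g_k$ of its $k^2$ gradients. It picks $\hat x\in\arg\max_{x\in X}\langle\bar g_k,x\rangle$ and sets $x^{k+1}=x^k+\alpha_k(\hat x-x^k)$.

Both levels use the following standard recursion.

**Lemma 4.** *Suppose that $0\le H_i\le E_i$, $H_1\le R$, and $H_{i+1}\le H_i-\alpha_iE_i+R\alpha_i^2$ for all $i\ge1$. Then $\sum_{i=N}^{2N-1}E_i\le8R$ for every $N\ge1$.*

*Proof.* The inequality $H_{i+1}\le(1-\alpha_i)H_i+R\alpha_i^2$ gives $H_i\le4R/(i+1)$ by induction. Summing the recursion then yields $\sum_{i=N}^{2N-1}\alpha_iE_i\le8R/N$. Finally, $\alpha_i\ge1/N$ in this range. ∎

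*Proof of Theorem 2.* Choose a best response $y(x)$ for each $x$, and define
$$G(x)=\nabla_xf(x,y(x)),\qquad D(x,y)=\max_{w\in Y}\langle\nabla_yf(x,y),y-w\rangle\in[0,2].$$
Apply (1) to $(x,y(x))$ and $(x',y(x'))$. The $y$-part of the inner product is nonpositive by the optimality of the two best responses. Hence $\|G(x)-G(x')\|_*\le\|x-x'\|$. Since $G(x')$ is a supergradient of $\phi$ at $x'$,
$$\phi(x')\ge\phi(x)+\langle G(x),x'-x\rangle-\|x'-x\|^2. \tag{20}$$
Applying (1) to $(x,y)$ and $(x,y(x))$ similarly gives
$$\|\nabla_xf(x,y)-G(x)\|_*^2\le D(x,y). \tag{21}$$

*The inner level.* Fix a phase $k$, and let $D_i=D(x^k,y^i)$. For the analysis, extend the inner iteration beyond the end of the phase. By smoothness, Lemma 4 applies with $H_i=f(x^k,y^i)-\phi(x^k)$, $E_i=D_i$, and $R=2$. The Cauchy–Schwarz inequality on dyadic intervals gives
$$\sum_{i=1}^{k^2}\sqrt{D_i}\le\sum_{j\ge0:\,2^j\le k^2}4\cdot2^{j/2}\le14k. \tag{22}$$
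By (21), it follows that $\|\bar g_k-G(x^k)\|_*\le14/k$.

*The outer level.* Now let $H_k=\max_X\phi-\phi(x^k)$ and $E_k=\max_{x\in X}\langle G(x^k),x-x^k\rangle$, so that $H_k\le E_k\le2$. The point $\hat x$ satisfies $\langle G(x^k),\hat x-x^k\rangle\ge E_k-28/k$. Since $1/k\le\alpha_k$, inequality (20) gives
$$H_{k+1}\le H_k-\alpha_kE_k+32\alpha_k^2.$$
Lemma 4, applied on dyadic intervals, then yields $\sum_{k\le N}k^2E_k=O(N^2)$.

*The total gap.* Concavity, convexity, and (21) imply
$$\mathsf{Gap}(x^k,y^i)\le E_k+2\sqrt{D_i}+D_i\le E_k+4\sqrt{D_i}.$$
By (22), the gaps in the first $N$ phases sum to at most $\sum_{k\le N}(k^2E_k+56k)=O(N^2)$. The first $T$ rounds lie in $O(T^{1/3})$ phases, which proves the theorem. ∎

## 7 Discussion

**Query complexity of approximate equilibria.** The same exponent governs algorithms that are judged only by their output. Here a query is a point of $X\times Y$, and the answer consists of the values of $f$ and $F$ there.

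**Corollary 3.** *Let $\varepsilon>0$ be sufficiently small and let $d\ge\varepsilon^{-15}$. Any randomized algorithm that finds an $\varepsilon$-equilibrium with probability at least $2/3$ in every cocoercive game on the cube needs $\Omega(\varepsilon^{-3}/\log^7(1/\varepsilon))$ queries in the worst case. Conversely, $O(\varepsilon^{-3})$ deterministic queries suffice for every cocoercive game.*

*Proof.* The upper bound follows from Theorem 2 and (2).

For the lower bound, let $T=\lfloor c'\varepsilon^{-3}/\log^7(1/\varepsilon)\rfloor$. For a small constant $c'$, we have $CT^5\le\varepsilon^{-15}$, and the per-round bound of Theorem 1 exceeds $\varepsilon$. An algorithm with fewer than $T$ queries defines a dynamic that plays its queries and then repeats its output. By Theorem 1 at $t=T$, there is a game in which this output has gap greater than $\varepsilon$ with probability at least $1/2$. ∎

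The proof of Theorem 1 shows that $f$ and $f_t$ agree in a neighborhood of each query. The lower bounds therefore hold for every local oracle, including one that returns higher derivatives wherever they exist.

**Open problems.** Theorem 1 applies to the class of all smooth games, but Theorem 2 uses cocoercivity in (20) and (21). We do not know whether regret $\tilde O(T^{2/3})$ is attainable on the cube without that assumption. Our argument also leaves open whether regret independent of both $T$ and $d$ is possible in smooth zero-sum games in $\ell_r$ for $2<r\le3$. Finally, we have not optimized the logarithmic factors or the condition $d\ge CT^5$.
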